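\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\cent}{cent}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\left|#1\right|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Chebyshev Centers and Radii for Bounded QMI-Induced Sets:\\ A Proof Without Majorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the solution set of a quadratic matrix inequality (QMI) whose quadratic block is negative definite and has a positive semi-definite Schur complement. Shakouri, van Waarde, and Camlibel found a point that is a \emph{Chebyshev center} of this set for every norm, and computed its \emph{Chebyshev radius} and \emph{diameter} for every unitarily invariant norm. Their proof rests on majorization theory. A short proof of the full theorem is given here that uses neither Horn's inequalities for matrix products nor Ky Fan's dominance theorem. Beyond elementary linear algebra, it assumes only the singular value decomposition and the existence of supporting hyperplanes. Its one matrix estimate is that the trace of a contraction does not exceed its rank.
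\end{abstract}

\section{Introduction}

When a linear system is observed under noise of bounded energy, the models that agree with the data are the solutions of a quadratic matrix inequality (QMI) \cite{vW22,vW23}. If this set is bounded, the center of a smallest ball around it, a \emph{Chebyshev center}, is an estimate with the least worst-case error. The radius of that ball, the \emph{Chebyshev radius}, is the value of this error. Shakouri, van Waarde, and Camlibel \cite{SWC} determined both in closed form for all unitarily invariant norms.

The difficult part of their theorem is the upper bound on the radius. It amounts to bounding the norm of a product $LSR$, where $L$ and $R$ are fixed and $S$ is a contraction. The proof in \cite{SWC}, which is the only earlier proof of the theorem known to us, quotes three results for this step:
\begin{enumerate}
\item[(i)] Horn's weak majorization for the singular values of a product \cite{Horn}, extended to rectangular matrices and applied twice;
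\item[(ii)] the preservation of weak majorization under entrywise multiplication of ordered nonnegative vectors;
\item[(iii)] Ky Fan's dominance theorem \cite{Fan}, which converts a weak majorization into a norm inequality.
\end{enumerate}
Items (i) and (iii) are substantial theorems. The usual proof of (i) passes through determinants, interlacing, and logarithmic majorization, and that of (iii) through doubly stochastic matrices; see \cite{Bhatia} and the recent survey \cite{GMPR}. L\'eka \cite{Leka} obtains (i) instead from the extreme points of weighted Ky Fan norm balls, but substituting his argument leaves (ii) and (iii) in place.

In this paper, we prove the theorem without any of (i)--(iii), and we do not reprove them along the way. In fact, the upper bound makes no reference to the singular values of $LSR$. We replace the norm by a supporting linear functional $X\mapsto\tr(W^\top X)$. The quantity $\tr(W^\top LSR)$ is linear in each of $W$, $L$, and $R$. This reduces the problem to matrices whose singular values are zeros and ones, for which the bound is a count of ranks.

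The tools are classical, and the contribution is the direct route from them to the theorem of \cite{SWC}. Studying unitarily invariant norms through duality and a trace inequality goes back to von Neumann \cite{vN}. Lemma~\ref{lem:trace} below is a known extension of his inequality to several factors; see Fan \cite{Fan}, Kristof \cite{Kristof}, and ten Berge \cite{tB}. We prove it in full by a layer-cake decomposition followed by a rank bound. Carlen and Lieb use this device for positive semi-definite matrices in \cite[proof of Thm.~3.2]{CL}, and related convexity proofs of von Neumann's inequality appear in \cite{Grigorieff,Leka}.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} states and proves the theorem, and Section~\ref{sec:concl} contains closing remarks.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

All matrices are real. The Euclidean norm of a vector $x$ is $\|x\|$, and $x\circ y$ is the entrywise product of two vectors. The singular values of $M\in\mathbb{R}^{n\times m}$ are $\sigma_1(M)\geq\sigma_2(M)\geq\cdots$, with $\sigma_i(M)\coloneqq0$ for $i>\min\{n,m\}$. The first $k$ of them form the vector $\sigma_{[k]}(M)$. We write a singular value decomposition (SVD) as
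\[
M=\sum_{i=1}^{\min\{n,m\}}\sigma_i(M)\,u_iv_i^\top ,
\]
where $(u_i)$ and $(v_i)$ are orthonormal families. Conversely, nonnegative and nonincreasing coefficients in a sum of this form are the singular values of the sum.

A matrix $S$ is a \emph{contraction} if $\|Sx\|\leq\|x\|$ for all $x$, that is, if $\sigma_1(S)\leq1$. Products and transposes of contractions are contractions.

\subsection{Centers, radii, and diameters}

Fix a norm $\norm{\,\cdot\,}$ on $\mathbb{R}^{p\times q}$. The diameter, the Chebyshev radius, and the set of Chebyshev centers of a nonempty compact set $\mathcal{Z}\subset\mathbb{R}^{p\times q}$ are
\begin{gather*}
\diam\mathcal{Z}\coloneqq\max_{Z,Z'\in\mathcal{Z}}\norm{Z-Z'},\qquad
\rad\mathcal{Z}\coloneqq\min_{C\in\mathbb{R}^{p\times q}}\max_{Z\in\mathcal{Z}}\norm{C-Z},\\
\cent\mathcal{Z}\coloneqq\{C\in\mathbb{R}^{p\times q}:\norm{C-Z}\leq\rad\mathcal{Z}\text{ for all }Z\in\mathcal{Z}\}.
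\end{gather*}

\subsection{QMI-induced sets}

As in \cite{SWC}, let $\boldsymbol{\Pi}^-_{q,p}$ consist of the symmetric matrices
\[
\Pi=\begin{bmatrix}\Pi_{11}&\Pi_{12}\\ \Pi_{21}&\Pi_{22}\end{bmatrix},\qquad \Pi_{11}\in\mathbb{R}^{q\times q},\quad \Pi_{22}\in\mathbb{R}^{p\times p},
\]
such that $\Pi_{22}<0$ and $\Pi|\Pi_{22}\coloneqq\Pi_{11}-\Pi_{12}\Pi_{22}^{-1}\Pi_{21}\geq0$. Here, matrix inequalities refer to definiteness. Each $\Pi\in\boldsymbol{\Pi}^-_{q,p}$ induces the set
\[
\mathcal{Z}_p(\Pi)\coloneqq\left\{Z\in\mathbb{R}^{p\times q}:\begin{bmatrix}I\\Z\end{bmatrix}^\top\Pi\begin{bmatrix}I\\Z\end{bmatrix}\geq0\right\}.
\]
We use the abbreviations
\begin{equation}
\label{eq:data}
\hat Z\coloneqq-\Pi_{22}^{-1}\Pi_{21},\qquad L\coloneqq(-\Pi_{22})^{-\frac12},\qquad R\coloneqq(\Pi|\Pi_{22})^{\frac12}.
\end{equation}
The matrix $R$ may be singular. The following parametrization is known \cite[Thm.~3.3]{vW23}. We include its proof, which is Douglas's factorization argument \cite{Douglas}.

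\begin{proposition}
\label{prop:param}
If $\Pi\in\boldsymbol{\Pi}^-_{q,p}$, then $\mathcal{Z}_p(\Pi)=\{\hat Z+LSR: S\in\mathbb{R}^{p\times q}\text{ is a contraction}\}$. In particular, $\mathcal{Z}_p(\Pi)$ is nonempty and compact.
\end{proposition}

\begin{proof}
For $Z=\hat Z+X$, the left-hand side of the QMI equals $R^2-X^\top L^{-2}X$. Hence $Z\in\mathcal{Z}_p(\Pi)$ if and only if $\|L^{-1}Xv\|\leq\|Rv\|$ for all $v\in\mathbb{R}^q$. This holds if $X=LSR$ for a contraction $S$. Conversely, if it holds, then $Rv\mapsto L^{-1}Xv$ is a well-defined linear map on the image of $R$ that does not increase lengths. Extending it by zero on the orthogonal complement gives a contraction $S$ with $SR=L^{-1}X$.
\end{proof}

\subsection{Unitarily invariant norms and supporting functionals}

Let $k=\min\{p,q\}$. A norm on $p\times q$ matrices is \emph{unitarily invariant} if it is unchanged by unitary factors on the left and on the right. By the SVD, such a norm satisfies
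\begin{equation}
\label{eq:gauge}
\norm{M}=g(\sigma_{[k]}(M)),
\end{equation}
where $g(x)$ is the norm of the $p\times q$ diagonal matrix with diagonal $x\in\mathbb{R}^k$. The function $g$ is the \emph{symmetric gauge function} associated with the norm. We need no property of $g$ other than \eqref{eq:gauge}.

For any norm on $\mathbb{R}^{p\times q}$ and any $X\in\mathbb{R}^{p\times q}$, there is a $W\in\mathbb{R}^{p\times q}$ such that
\begin{equation}
\label{eq:support}
\tr(W^\top X)=\norm{X}\qquad\text{and}\qquad\tr(W^\top Y)\leq\norm{Y}\ \text{ for all }Y\in\mathbb{R}^{p\times q}.
\end{equation}
This is the finite-dimensional Hahn--Banach theorem: a ball has a supporting hyperplane at each boundary point. For $X=0$, take $W=0$.

\section{Main result}
\label{sec:main}

We prove the main theorem of \cite{SWC} with its original hypotheses and conclusions.

\begin{theorem}[Shakouri, van Waarde, and Camlibel]
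\label{th:main}
Let $\Pi\in\boldsymbol{\Pi}^-_{q,p}$ and $k=\min\{p,q\}$.
\begin{enumerate}
\item[\textup{(a)}] For every norm on $\mathbb{R}^{p\times q}$,
\[
-\Pi_{22}^{-1}\Pi_{21}\in\cent\mathcal{Z}_p(\Pi)\qquad\text{and}\qquad\diam\mathcal{Z}_p(\Pi)=2\rad\mathcal{Z}_p(\Pi).
\]
\item[\textup{(b)}] If the norm is unitarily invariant and $g$ is its symmetric gauge function, then
\[
\rad\mathcal{Z}_p(\Pi)=g\Big(\sigma_{[k]}\big((-\Pi_{22})^{-\frac12}\big)\circ\sigma_{[k]}\big((\Pi|\Pi_{22})^{\frac12}\big)\Big).
\]
\end{enumerate}
\end{theorem}

For instance, let $p=q=2$ and $\Pi=\diag(9,1,-\tfrac14,-1)$. Then $\hat Z=0$, $L=\diag(2,1)$, and $R=\diag(3,1)$. The theorem says that, in every unitarily invariant norm, $\diag(6,1)$ is a point of $\mathcal{Z}_2(\Pi)$ farthest from the origin. The radius is therefore $6$ in the spectral norm, $\sqrt{37}$ in the Frobenius norm, and $7$ in the nuclear norm.

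The proof uses one auxiliary result, in which $L$ and $R$ may be arbitrary.

\begin{lemma}
\label{lem:trace}
Let $W\in\mathbb{R}^{l\times n}$, $L\in\mathbb{R}^{l\times p}$, and $R\in\mathbb{R}^{q\times n}$. For every contraction $S\in\mathbb{R}^{p\times q}$,
\[
\tr(W^\top LSR)\leq\sum_{i\geq1}\sigma_i(W)\sigma_i(L)\sigma_i(R).
\]
\end{lemma}

\begin{proof}
A square contraction $T$ satisfies $\tr T\leq\rank T$. Indeed, in an orthonormal basis that extends a basis of $\ker T$, at most $\rank T$ diagonal entries of $T$ are nonzero, and each is at most $1$.

For $M\in\{W,L,R\}$, fix an SVD $M=\sum_i\sigma_i(M)u_iv_i^\top$. For $t>0$, define
\[
M_t\coloneqq\sum_{i:\ \sigma_i(M)>t}u_iv_i^\top,\qquad\text{so that}\qquad M=\int_0^\infty M_t\,dt.
\]
Each $M_t$ is a contraction. Since the singular values are ordered, $i\leq\rank M_t$ if and only if $t<\sigma_i(M)$. Applying the first paragraph to $T=W_r^\top L_sSR_t$ thus gives
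\begin{align*}
\tr(W_r^\top L_sSR_t)&\leq\min\{\rank W_r,\ \rank L_s,\ \rank R_t\}\\
&=\#\{i\geq 1:\ r<\sigma_i(W),\ s<\sigma_i(L),\ t<\sigma_i(R)\}.
\end{align*}
Both sides are step functions of $(r,s,t)\in(0,\infty)^3$ with bounded support, and we integrate them. By linearity, the left-hand side integrates to $\tr(W^\top LSR)$. On the right-hand side, the index $i$ contributes the volume of a box with sides $\sigma_i(W)$, $\sigma_i(L)$, and $\sigma_i(R)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\hat Z$, $L$, and $R$ be as in \eqref{eq:data}. Let $\rho$ be the maximum of $\norm{LSR}$ over all contractions $S$, attained at $S_0$.

(a) By Proposition~\ref{prop:param}, the set $\mathcal{Z}_p(\Pi)$ lies in the ball of radius $\rho$ about $\hat Z$. It also contains the points $\hat Z\pm LS_0R$, which are at distance $2\rho$. Therefore,
\[
2\rho\leq\diam\mathcal{Z}_p(\Pi)\leq2\rad\mathcal{Z}_p(\Pi)\leq2\rho,
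\]
where the middle step is the triangle inequality. So the radius is $\rho$, the diameter is $2\rho$, and $\hat Z$ is a Chebyshev center.

(b) Put $c\coloneqq\sigma_{[k]}(L)\circ\sigma_{[k]}(R)$. We must show that $\rho=g(c)$. The entries of $c$ are nonnegative and nonincreasing, so \eqref{eq:gauge} gives
\begin{equation}
\label{eq:orbit}
\Big|\sum_{i=1}^kc_iu_iv_i^\top\Big|=g(c)\qquad\text{for all orthonormal families $(u_i)$ in $\mathbb{R}^p$ and $(v_i)$ in $\mathbb{R}^q$.}
\end{equation}

Since $L$ and $R$ are positive semi-definite, there are orthonormal bases $(x_i)$ and $(y_i)$ with $Lx_i=\sigma_i(L)x_i$ and $Ry_i=\sigma_i(R)y_i$. The contraction $S=\sum_{i=1}^kx_iy_i^\top$ yields $LSR=\sum_{i=1}^kc_ix_iy_i^\top$. Hence $\rho\geq g(c)$ by \eqref{eq:orbit}.

For the reverse inequality, choose $W$ as in \eqref{eq:support} for $X=LS_0R$. Take an SVD $W=\sum_{i=1}^k\sigma_i(W)u_iv_i^\top$, and use its singular vectors to form $Y\coloneqq\sum_{i=1}^kc_iu_iv_i^\top$. By Lemma~\ref{lem:trace}, \eqref{eq:support}, and \eqref{eq:orbit},
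\[
\rho=\tr(W^\top LS_0R)\leq\sum_{i=1}^k\sigma_i(W)\,c_i=\tr(W^\top Y)\leq\norm{Y}=g(c).\qedhere
\]
\end{proof}

The same proof gives the center, radius, and diameter found in \cite{SWC} for the sets $\Theta_L\mathcal{Z}_p(\Pi)\Theta_R$, where $\Pi\in\boldsymbol{\Pi}^-_{q,p}$, $\Theta_L\in\mathbb{R}^{l\times p}$, and $\Theta_R\in\mathbb{R}^{q\times n}$. Replace $\hat Z$, $L$, $R$, and $k$ by $\Theta_L\hat Z\Theta_R$, $\Theta_LL$, $R\Theta_R$, and $\min\{l,n\}$. Only the lower bound in (b) needs a change. There, take $S=\sum_{i=1}^mx_iy_i^\top$ with $m=\min\{l,p,q,n\}$, where the $x_i$ are the right singular vectors of $\Theta_LL$ and the $y_i$ are the left singular vectors of $R\Theta_R$. Since $c_i=0$ for $i>m$, the singular values of $\Theta_LLSR\Theta_R$ are again the entries of $c$.

\section{Conclusions}
\label{sec:concl}

We have reproved the formulas of \cite{SWC} for a Chebyshev center, the Chebyshev radius, and the diameter of $\mathcal{Z}_p(\Pi)$ with $\Pi\in\boldsymbol{\Pi}^-_{q,p}$. The statements for arbitrary norms follow from the central symmetry of the set. The radius for unitarily invariant norms follows by choosing one supporting functional and integrating the bound $\tr T\leq\rank T$ for contractions. Rectangular matrices and singular Schur complements require no separate treatment.

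\end{document}
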